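\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remarks}[Theorem]{Remarks}
\newtheorem{remark}[Theorem]{Remark}
\newtheorem{example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}

\begin{document}

\title[Series of functions of dependent Gaussian variables]
{The L\'evy--Ottaviani inequality and convergence of series of functions of dependent Gaussian variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Almost sure convergence; maximal inequalities; It\^o--Nisio theorem; three series theorem; long range dependence; Muckenhoupt weights}

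\begin{abstract}
We study series $\sum f_k(g_k)$, where $(g_k)$ is a Gaussian sequence and the $f_k$ are arbitrary Borel maps into a separable Banach space. The maximal inequalities of L\'evy and Ottaviani are shown to hold, up to constants, whenever the correlation between the past and the future of $(g_k)$ is bounded away from one. No moments and no mixing are required, and every fractional Gaussian noise is covered. Under the same assumption, convergence in law implies almost sure convergence, and real series obey a three series theorem. For ergodic stationary $(g_k)$ the assumption is also necessary: convergence in law implies almost sure convergence for all these series if and only if the spectral measure has a density in the Muckenhoupt class $A_2$.
\end{abstract}

\maketitle

\section{Introduction}

Let $g=\{g_k,\ k\ge1\}$ be a centered Gaussian sequence, $\B$ a separable Banach space, $f_k:\R\to\B$ Borel maps, and $S_n=\sum_{k=1}^n f_k(g_k)$. If the $g_k$ are independent, the inequalities of L\'evy and Ottaviani control the path $S_1,\dots,S_N$ by its last term. They lie behind Kolmogorov's three series theorem, and behind the theorem of L\'evy and It\^o--Nisio \cite{IN} that convergence in law of $S_n$ implies almost sure convergence. We ask for which dependent sequences $g$ this theory survives.

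Work on dependent series has mostly produced sufficient conditions. Continuing the study of subgaussian series begun by Chow \cite{Chow} and Azuma \cite{Az}, Boukhari and Malti \cite{BM} considered real series satisfying
\begin{equation}\label{incr}
\|S_m-S_n\|_\varphi\le\Bigl(\sum_{k=n+1}^m u_k\Bigr)^\alpha\qquad(0\le n<m),
\end{equation}
where $\alpha>0$ and $\|\cdot\|_\varphi$ is the Orlicz norm of $\varphi(x)=e^{x^2}-1$. They proved convergence in norm and almost surely when $\sum u_k<\infty$. Using the decoupling inequality of \cite{KLS}, they applied this to $\sum a_kg_k$ with $\sum a_k^2<\infty$ and $g$ stationary with summable covariances. Mukeru \cite{Muk} gave another sufficient condition for Gaussian series, and named the absence of L\'evy's inequality as a main obstacle. Moment inequalities for real summands are available under a bound on interlaced maximal correlations \cite{BS,UP}, which excludes long memory. For real functions of a stationary Gaussian sequence, moment and maximal estimates have been developed to prove tightness in the Breuer--Major theorem, see \cite{NN} and the recent papers \cite{MPZ,MZ,BH}. To our knowledge, none of these results compares the tail of $\max_{n\le N}\|S_n\|$ with that of $\|S_N\|$. Ottaviani's stopping time argument does not apply, since it needs bounds on conditional probabilities that are uniform over the past, and these fail for correlated Gaussian variables.

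Let $\rho(g)$ be the supremum, over $n$, of the correlations between a linear combination of $g_1,\dots,g_n$ and a linear combination of $g_{n+1},g_{n+2},\dots$. Our main result (Theorem \ref{main}) says that if $\rho(g)<1$, then
\[
P\Bigl(\max_{n\le N}\|S_n-S_n'\|>Ct\Bigr)\le C\,P\bigl(\|S_N\|>t\bigr)\qquad(t>0),
\]
where $(S_n')$ is an independent copy of $(S_n)$ and $C$ depends only on $\rho(g)$. Nothing is assumed on $\B$ or on the $f_k$, and $g$ need not be stationary or mixing.

The tool is developed in section 2. There an increment condition of type \eqref{incr}, with a small exponent $\alpha$, is applied to a family of operators rather than to the series. Section 3 contains the main inequality and its L\'evy, Ottaviani and Orlicz norm forms. It also shows by an example that for non-Gaussian sequences a bound on the maximal correlation between past and future is not enough.

In section 4 we deduce, for $\rho(g)<1$, the It\^o--Nisio theorem and a three series theorem for real summands. For ergodic stationary $g$ we then answer our question completely: the It\^o--Nisio theorem holds exactly when the spectral measure has an $A_2$ density. This is also exactly the case in which \eqref{incr}, with summable $u_k$, captures every norm convergent series $\sum a_kg_k$. Finally, for stationary $g$ with $\rho(g)<1$, we show that every finite-dimensional limit theorem for real partial sum processes with a c\`adl\`ag limit is a functional limit theorem.

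\section{Maximal inequalities for operators under increment condition}

Let $H$ be a closed subspace of $L^2(\Omega,\mathcal F,P)$ consisting of centered Gaussian variables, with $\mathcal F=\sigma(H)$. Then $L^2=\bigoplus_{d\ge0}H_d$, where the Wiener chaos $H_d$ is identified with the symmetric tensors of $H^{\otimes d}$. For a contraction $A$ of $H$, the operator $\Gamma(A)$ acts on $H_d$ as $A^{\otimes d}$. We use the following standard facts.

\begin{Theorem}[\cite{Jan}, Chapters 4 and 5]\label{facts}
Let $A,B$ be contractions of $H$.
\begin{enumerate}
\item $\Gamma(A)$ preserves positivity, $\Gamma(AB)=\Gamma(A)\Gamma(B)$ and $\Gamma(0)F=\E F$. If $p$ is an orthogonal projection, then $\Gamma(p)F=\E(F\mid\sigma(pH))$.
\item $($Nelson$)$ If $\|A\|\le\rho$ with $0<\rho<1$, then $\E(F\,\Gamma(A)G)\le\|F\|_{1+\rho}\|G\|_{1+\rho}$.
\item $\|F\|_s\le s^{d/2}\|F\|_2$ for $F\in H_d$ and $s\ge2$.
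\end{enumerate}
\end{Theorem}

Fix $N\ge1$ and $r\ge2$. For a sequence $x=(x_1,\dots,x_N)$ in a Hilbert space $\mathcal K$, put $x_0=0$ and
\[
|x|_r=\max_{0\le n_0<\dots<n_k\le N}\Bigl(\sum_{i=1}^k\|x_{n_i}-x_{n_{i-1}}\|^r\Bigr)^{1/r}.
\]
This is a norm. It is nonincreasing in $r$ and dominates $\max_n\|x_n\|$. If $v_n$ denotes the $r$-th power of the same maximum restricted to $n_k\le n$, then $v_0=0$, $v_N=|x|_r^r$ and
\begin{equation}\label{control}
\|x_m-x_n\|\le(v_m-v_n)^{1/r}\qquad(0\le n<m\le N).
\end{equation}
This is an increment condition like \eqref{incr}, with $\alpha=1/r$. For a family $A=(A_1,\dots,A_N)$ of operators on $\mathcal K$ we put $A_0=0$ and
\[
\|A\|_{(r)}=\sup_{\|h\|\le1}\bigl|(A_nh)_n\bigr|_r .
\]
In particular $\|A_n\|\le\|A\|_{(r)}$ for every $n$. We begin with the usual chaining decomposition.

\begin{Lemma}\label{chain}
If $|x|_r\le1$, then $x=\sum_{j\ge1}y^j$, where $\|y^j_n\|\le2^{-(j-1)/r}$, $y^j_0=0$, and $n\mapsto y^j_n$ is constant on each of at most $2^j$ intervals that partition $\{0,\dots,N\}$.
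\end{Lemma}

\begin{proof}
For $j\ge0$, cut $[0,1]$ into the $2^j$ cells $[0,2^{-j}]$, $(2^{-j},2\cdot2^{-j}],\dots$. Let $\pi_j(n)$ be the first index $k\ge0$ such that $v_k$ lies in the same cell as $v_n$. Then $\pi_0(n)=0$, and $\|x_n-x_{\pi_j(n)}\|\le2^{-j/r}$ by \eqref{control}. Put $y^j_n=x_{\pi_j(n)}-x_{\pi_{j-1}(n)}$. This vector depends only on the cell of order $j$ containing $v_n$. Since $v_{\pi_j(n)}$ and $v_{\pi_{j-1}(n)}$ lie in one cell of order $j-1$, \eqref{control} gives the bound on its norm.
\end{proof}

We shall twice need the estimate
\begin{equation}\label{geom}
\sum_{j\ge1}2^{j/(2r)}2^{-(j-1)/r}=\frac{2^{1/r}}{2^{1/(2r)}-1}\le\frac{2\sqrt2}{\ln2}\,r\le4.1\,r .
\end{equation}
The next lemma is in the spirit of Young's integral \cite{Young}. Its point is that the exponent $2r$ does not grow with the number of factors.

\begin{Lemma}\label{product}
For every sequence $x$, every family $A$ and every $d\ge1$,
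\begin{align}
\bigl|(A_nx_n)_n\bigr|_{2r}&\le13r\,\|A\|_{(2r)}\,|x|_r,\label{prod}\\
\bigl\|(A_n^{\otimes d})_n\bigr\|_{(2r)}&\le\bigl(13r\,\|A\|_{(r)}\bigr)^d.\label{tens}
\end{align}
\end{Lemma}

\begin{proof}
Assume $|x|_r\le1$ and write $s=2r$, $a=\|A\|_{(s)}$, $\beta=2^{-(j-1)/r}$. Consider the increments of $(A_ny^j_n)_n$ along $n_0<\dots<n_k$. Those with both ends in one given interval of constancy of $y^j$ have $s$-th powers adding up to at most $(a\beta)^s$. There are fewer than $2^j$ other increments, each of norm at most $2a\beta$. Hence $|(A_ny^j_n)_n|_s\le3a\beta\,2^{j/s}$. Summing over $j$ with \eqref{geom} gives \eqref{prod}.

Next, $\|(B_n\otimes I)_n\|_{(s)}\le\|B\|_{(s)}$ for every family $B$ and every $s\ge2$. Indeed, let $h=\sum_lh_l\otimes e_l$ with $(e_l)$ orthonormal, and let $\Delta_i=B_{n_i}-B_{n_{i-1}}$. Minkowski's inequality in $\ell^{s/2}$ gives
\[
\Bigl(\sum_i\Bigl(\sum_l\|\Delta_ih_l\|^2\Bigr)^{s/2}\Bigr)^{2/s}\le\sum_l\Bigl(\sum_i\|\Delta_ih_l\|^s\Bigr)^{2/s}\le\|B\|_{(s)}^2\|h\|^2 .
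\]
The same holds for $I\otimes B_n$. Apply \eqref{prod} to the operators $A_n^{\otimes(d-1)}\otimes I$ and the vectors $x_n=(I\otimes A_n)h$. We get
\[
\|(A_n^{\otimes d})_n\|_{(2r)}\le13r\,\|(A_n^{\otimes(d-1)})_n\|_{(2r)}\,\|A\|_{(r)},
\]
and \eqref{tens} follows by induction.
\end{proof}

\begin{Proposition}\label{second}
Let $A$ be a family of operators on $H$ with $\|A\|_{(r)}\le(52\,r^{3/2})^{-1}$. Then, for all $F\in L^2$,
\[
\Bigl\|\max_{n\le N}|\Gamma(A_n)F|\Bigr\|_2\le(1+10r)\|F\|_2 .
\]
\end{Proposition}

\begin{proof}
Let $F_d$ be the component of $F$ in $H_d$, $d\ge1$, and put $x_n=\Gamma(A_n)F_d\in H_d$. By \eqref{tens}, $|x|_{2r}\le(13r\|A\|_{(r)})^d\|F\|_2$. Decompose $x$ by Lemma \ref{chain}, with $2r$ in place of $r$. There are at most $2^j$ distinct random variables among the $y^j_n$, so Theorem \ref{facts}(3) gives
\[
\Bigl\|\max_n|y_n^j|\Bigr\|_{4r}\le2^{j/(4r)}(4r)^{d/2}\,2^{-(j-1)/(2r)}|x|_{2r}.
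\]
Summing over $j$ with \eqref{geom},
\[
\Bigl\|\max_n|x_n|\Bigr\|_2\le10r\bigl(26\,r^{3/2}\|A\|_{(r)}\bigr)^d\|F\|_2\le10r\,2^{-d}\|F\|_2 .
\]
It remains to sum over $d\ge1$ and to add $|\E F|$.
\end{proof}

Now let $p_1\le\dots\le p_N$ and $q_1\ge\dots\ge q_N$ be orthogonal projections of $\mathcal K$ such that
\begin{equation}\label{angle}
\|p_nq_n\|\le\rho\qquad(1\le n\le N),\quad\text{where }0<\rho<1 .
\end{equation}
Write $W_{n,l}=p_nq_np_n\cdots$ for the alternating product of $l\ge1$ factors.

\begin{Lemma}\label{alt}
There are $r\ge4$ and $0<\theta<1$, depending only on $\rho$, such that for each even $L\ge0$ the operators $A_n=\sum_{l>L}(-1)^{l-1}W_{n,l}$ satisfy
\[
A_np_n=W_{n,L+1},\qquad A_nq_n=0,\qquad\|A\|_{(r)}\le\frac{2\theta^L}{1-\theta}.
\]
\end{Lemma}

\begin{proof}
By orthogonality, $\|(p_n)_n\|_{(2)}\le1$ and $\|(q_n)_n\|_{(2)}\le\sqrt2$. Apply \eqref{prod} with exponents $2$ and $4$, taking $x_n=p_nh$ or $x_n=q_nh$ according to the last factor of $W_{n,l}$. As $26\sqrt2<37$, induction gives $\|(W_{n,l})_n\|_{(4)}\le37^{l-1}$. On the other hand $\|W_{n,l}\|\le\rho^{l-1}$, because $W_{n,l}=(p_nq_n)(q_np_n)\cdots$ with $l-1$ brackets when $l\ge2$. Since $|x|_r^r\le(2\max_n\|x_n\|)^{r-4}|x|_4^4$ for $r\ge4$, we obtain
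\[
\|(W_{n,l})_n\|_{(r)}\le2\theta^{l-1},\qquad\theta=\rho^{1-4/r}37^{4/r}.
\]
Fix $r$ so large that $\theta<1$. The bound on $\|A\|_{(r)}$ follows. Finally, $A_n$ is the sum of the differences $W_{n,l}-W_{n,l+1}$ over odd $l>L$. Multiplied on the right by $q_n$, such a difference vanishes. Multiplied on the right by $p_n$, it becomes $W_{n,l}-W_{n,l+2}$, and the sum telescopes.
\end{proof}

\begin{remark}
For $L=0$ the series is the classical expansion of an oblique projection \cite{Aro}, and the estimate is a form of the theorem of Gurarii--Gurarii \cite{GG} and James \cite{Jam} on bases. What we use below is that the remainder of the series is small in the norm $\|\cdot\|_{(r)}$.
\end{remark}

The next theorem says that a quantity which both the past and the future can approximate is nearly constant. The exceptional set depends neither on the quantity nor on the time.

\begin{Theorem}\label{core}
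Let $p_1\le\dots\le p_N$ and $q_1\ge\dots\ge q_N$ be orthogonal projections of $H$ satisfying \eqref{angle}. There is $C_0=C_0(\rho)\ge1$ such that to every event $D$ there corresponds an event $D^*$, with $P(D^*)\le C_0P(D)$, having the following property. Let $n\le N$ and $t>0$. Let $U$ and $V$ be real random variables, measurable with respect to $\sigma(p_nH)$ and $\sigma(q_nH)$ respectively, with $|U-V|\le t$ outside $D$. Then, for every median $c$ of $V$,
\[
|U-c|\le C_0t\qquad\text{almost surely outside }D^*.
\]
\end{Theorem}

\begin{proof}
Take $r$ and $\theta$ from Lemma \ref{alt}. Choose an even $L\ge2$ such that $2\theta^L/(1-\theta)\le(52\,r^{3/2})^{-1}$, and let $A_n$ be the corresponding operators, which are contractions. Put $h=\I_D$ and
\[
\Phi=\sum_{l=1}^L\max_n\Gamma(W_{n,l})h+\max_n\Gamma(A_n)h,\qquad D^*=\{\Phi\ge1/2\}.
\]
By Doob's inequality, $M^-F=\max_n\Gamma(p_n)|F|$ and $M^+F=\max_n\Gamma(q_n)|F|$ have $L^2$ norms at most $2\|F\|_2$. By positivity, $\Gamma(W_{n,l})h\le M^-M^+M^-\cdots h$, with $l$ factors. Together with Proposition \ref{second}, this gives $\|\Phi\|_2\le(2^{L+1}+1+10r)\|h\|_2$. Hence $P(D^*)\le C_0P(D)$ with $C_0=4(2^{L+1}+1+10r)^2$.

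Let $n,t,U,V$ be as in the statement. Subtracting $c$ from both variables, we may assume $c=0$. For every real $a$,
\begin{equation}\label{two}
\I_{\{U>a+t\}}\le h+\I_{\{V>a\}},\qquad\I_{\{V>a+t\}}\le h+\I_{\{U>a\}}.
\end{equation}
Apply $\Gamma(p_n)$ to the first inequality and $\Gamma(q_n)$ to the second. The left-hand sides do not change, so
\[
\I_{\{U>a+2t\}}\le\Gamma(p_n)h+\Gamma(p_nq_n)h+\Gamma(p_nq_n)\I_{\{U>a\}}.
\]
Using this $L/2$ times, and writing $G=\I_{\{U>t\}}$, we get
\begin{equation}\label{iter}
\I_{\{U>(L+1)t\}}\le\sum_{l=1}^L\Gamma(W_{n,l})h+\Gamma(W_{n,L})G .
\end{equation}
Now $G=\Gamma(p_n)G$ and $W_{n,L}p_n=W_{n,L+1}=A_np_n$, so $\Gamma(W_{n,L})G=\Gamma(A_n)G$. Also $\I_{\{V>0\}}=\Gamma(q_n)\I_{\{V>0\}}$ and $A_nq_n=0$. Therefore, by \eqref{two} with $a=0$,
\[
\Gamma(A_n)G\le\Gamma(A_n)h+\Gamma(0)\I_{\{V>0\}}=\Gamma(A_n)h+P(V>0).
\]
So the right-hand side of \eqref{iter} is at most $\Phi+1/2$, which is less than $1$ outside $D^*$. Thus $U\le(L+1)t\le C_0t$ almost surely there. The same argument applies to $-U$ and $-V$.
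\end{proof}

\section{Gaussian sequences with separated past and future}

From now on $H$ is the closed span of a centered Gaussian sequence $g$. We denote by $p_n$ and $q_n$ the orthogonal projections onto the closed spans of $\{g_k,\ k\le n\}$ and $\{g_k,\ k>n\}$.

\begin{Definition}
For $m\ge1$, let $\rho_m(g)=\sup_{n\ge1}\|p_nq_{n+m-1}\|$, and let $\rho(g)=\rho_1(g)$.
\end{Definition}

These coefficients do not increase when the first terms of $g$ are deleted. A weight $w$ on the circle belongs to $A_2$ if $|I|^{-2}\int_Iw\int_Iw^{-1}$ is bounded over all arcs $I$.

\begin{Theorem}[Helson--Szeg\H{o} \cite{HS}, Hunt--Muckenhoupt--Wheeden \cite{HMW}]\label{HS}
A nonzero stationary sequence $g$ has $\rho(g)<1$ if and only if its spectral measure is absolutely continuous with density in $A_2$.
\end{Theorem}

\begin{example}
Fractional Gaussian noise with Hurst index $\gamma\in(0,1)$ has a spectral density comparable to $|x|^{1-2\gamma}$ on $[-\pi,\pi]$, so $\rho(g)<1$. For $\gamma>1/2$ it has long memory and is not strongly mixing. On the other hand, every strongly mixing Gaussian sequence has $\rho_m(g)\to0$, see \cite{KR}.
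\end{example}

Let $f_k$ be Borel maps from $\R$ into a separable Banach space $\B$. We write $X_k=f_k(g_k)$, $S_0=0$, $S_n=X_1+\dots+X_n$ and $S_N^*=\max_{n\le N}\|S_n\|$. The sequence $(S_n')$ is an independent copy of $(S_n)$.

\begin{Theorem}\label{main}
Let $0<\rho<1$. There is $C=C(\rho)\ge1$ such that, if $\rho(g)\le\rho$, then for all $\B$, $f_k$, $N$ and $t>0$,
\begin{equation}\label{LO}
P\Bigl(\max_{n\le N}\|S_n-S_n'\|>Ct\Bigr)\le C\,P(\|S_N\|>t).
\end{equation}
If instead $\rho_m(g)\le\rho$ for some $m\ge2$, then
\begin{equation}\label{gap}
P\Bigl(\max_{n\le N}\|S_n-S_n'\|>Cmt\Bigr)\le C\,P(\|S_N\|>t)+C\,P\Bigl(\max_{k\le N}\|X_k\|>t\Bigr).
\end{equation}
\end{Theorem}

\begin{proof}
Let $D=\{\|S_N\|>t\}$, and let $D^*$ be given by Theorem \ref{core}. For $n\le N$ and $x$ in a countable dense subset of $\B$, put
\[
U=\|S_n-x\|,\qquad V=\|S_N-S_n+x\|.
\]
These variables have the required measurability, and $|U-V|\le\|S_N\|\le t$ outside $D$. After adding a null set to $D^*$, we therefore have
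\[
\bigl|\,\|S_n(\omega)-x\|-\|S_n(\omega')-x\|\,\bigr|\le2C_0t
\]
for all $\omega,\omega'\notin D^*$ and all these $n$ and $x$. Letting $x$ tend to $S_n(\omega')$ gives $\|S_n(\omega)-S_n(\omega')\|\le2C_0t$. This proves \eqref{LO} with $C=2C_0$.

For \eqref{gap}, use the projections $q_{n+m-1}$, add the event $\{\max_{k\le N}\|X_k\|>t\}$ to $D$, and take $V=\|x+\sum_{n+m\le k\le N}X_k\|$. Then $|U-V|\le mt$ outside $D$, and the argument is unchanged.
\end{proof}

\begin{Corollary}\label{forms}
Assume $\rho(g)\le\rho<1$, and let $s,t>0$.
\begin{enumerate}
\item If $P(\|S_n\|>s)\le1/2$ for all $n\le N$, then $P(S_N^*>s+Ct)\le2C\,P(\|S_N\|>t)$. In all cases,
\begin{equation}\label{Ete}
P(S_N^*>2Ct)\le2C\max_{n\le N}P(\|S_n\|>t).
\end{equation}
\item If the $f_k$ are odd, then $P(S_N^*>Ct)\le2C\,P(\|S_N\|>t)$.
\item If the $X_k$ are integrable and centered, then $\|S_N^*\|_\psi\le C^2\|S_N\|_\psi$ for the Orlicz norm of every Young function $\psi$.
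\end{enumerate}
\end{Corollary}

\begin{proof}
Condition on $(S_n)$ and let $n$ be an index at which $S_N^*$ is attained. In case (1), $\|S_n-S_n'\|\ge S_N^*-s$ with conditional probability at least $1/2$. In case (2), $S_n'$ is symmetric, so $\|S_n-S_n'\|\ge S_N^*$ with conditional probability at least $1/2$. Now use \eqref{LO}. Inequality \eqref{Ete} is trivial if its right-hand side exceeds $1$, and otherwise it is the case $s=t$. For (3), Jensen's inequality and \eqref{LO} give $\E\psi(S_N^*/(Ca))\le C\,\E\psi(\|S_N\|/a)$ for all $a>0$, and $\psi(x/C)\le\psi(x)/C$.
\end{proof}

\begin{remarks}
(1) For any Gaussian sequence, stationary or not, the condition $\rho(g)<1$ is necessary for Corollary \ref{forms}(2) to hold with some constant. Indeed, integrating that inequality for linear $f_k$ gives $\|\xi\|_2\le C'\|\xi-\eta\|_2$ for $\xi\in p_nH$ and $\eta\in q_nH$.

(2) With $\psi=\varphi$, the Orlicz norm of the maximal function of a centered series is bounded by that of its sum. No increment condition is imposed on the series.
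\end{remarks}

We also need to know that rare events seldom occur in both the past and the future. The bisection in the proof follows the method of Chentsov and Billingsley \cite{Bil}. Hypercontractivity was used for a related purpose by Sly and Heyde \cite{SH}.

\begin{Lemma}\label{rare}
Assume $\rho(g)\le\rho$ with $0<\rho<1$. Put $\kappa=2/(1+\rho)>1$ and $K=2^\kappa/(1-2^{1-\kappa})$, and fix $0<u_0<1/2$ with $Ku_0^{\kappa-1}\le1/18$.
\begin{enumerate}
\item Let $M_N=\max_{0\le i<j\le N}\|S_j-S_i\|$. The probability that $\|S_j-S_i\|>t$ and $\|S_k-S_j\|>t$ for some $0\le i<j<k\le N$ is at most $K\,P(M_N>t)^\kappa$.
\item If the events $E_i$ are determined by $g$ on disjoint finite intervals of indices and $u=P(\bigcup E_i)\le u_0$, then $\sum P(E_i)\le2u$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\Lambda_n^-\in\sigma(p_nH)$ be increasing events and $\Lambda_n^+\in\sigma(q_nH)$ decreasing events, $1\le n\le N$, all of probability at most $u$. We claim that
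\begin{equation}\label{bisect}
P\Bigl(\bigcup_n\Lambda_n^-\cap\Lambda_n^+\Bigr)\le Ku^\kappa .
\end{equation}
Let $\tau$ be the first $n$ for which $\Lambda_n^-$ occurs, and $\tau'$ the last $n$ for which $\Lambda_n^+$ occurs, with $\tau=\infty$ or $\tau'=0$ if there is none. The union is $\{\tau\le\tau'\}$. The measure $\nu(\{n\})=P(\tau=n)+P(\tau'=n)$ on $\{1,\dots,N\}$ has mass at most $2u$.

Given an interval $I$ with $\nu(I)\le v$, choose $k\in I$ such that the parts of $I$ strictly to the left and strictly to the right of $k$ both have mass at most $v/2$. If $\tau\le\tau'$ both lie in $I$, then either they lie in the same part, or $\tau\le k\le\tau'$. The event $\{\tau\in I,\ \tau\le k\}$ is in $\sigma(p_kH)$, and $\{\tau'\in I,\ \tau'\ge k\}$ is in $\sigma(q_kH)$. By Theorem \ref{facts}(2) with $A=p_kq_k$, their intersection has probability at most $v^\kappa$. Repeating the division in each part, we get $P(\tau\le\tau')\le\sum_{j\ge0}2^j(2^{1-j}u)^\kappa=Ku^\kappa$.

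For (1), let $\Lambda_n^-$ and $\Lambda_n^+$ be the events that the sum over some subinterval of $[1,n]$, respectively of $(n,N]$, has norm greater than $t$.

For (2), we may suppose that there are finitely many $E_i$. Let $Y$ be the number of those which occur. Let $\Lambda_n^-$ and $\Lambda_n^+$ be the events that at least $j$ occur among those whose interval lies in $[1,n]$, respectively in $(n,\infty)$. By \eqref{bisect}, $P(Y\ge2j)\le P(Y\ge j)/18$ for $j\ge1$. Hence $\E Y\le\sum_{l\ge0}2^lP(Y\ge2^l)\le2u$.
\end{proof}

The following example shows that the Gaussian structure cannot be replaced by a bound on the maximal correlation, that is, on the correlation between arbitrary square integrable functions of the past and of the future.

\begin{example}
Let $0<\varepsilon<1/\pi$, $N\ge3$ and $\lambda=N^{-1}(\ln N)^{-1/2}$. Take independent Poisson variables $\xi_k,\xi_k'$ with mean $\lambda$, and $\xi_{kl}$ with mean $\varepsilon\lambda/(l-k)$, where $1\le k\le N$ and $k<l\le N$. Define a sequence $X_1,\dots,X_N$ by its partial sums
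\[
S_n=\sum_{k\le n}(\xi_k-\xi_k')+\sum_{k\le n<l}\xi_{kl}.
\]
Then $P(S_n\ne0)\le3\lambda N\to0$, uniformly in $n$. But $\sum\E\xi_{kl}\sim\varepsilon\sqrt{\ln N}$, so with probability tending to one all the $\xi_k,\xi_k'$ vanish while some $\xi_{kl}$ does not. Thus $P(S_N^*\ge1)\to1$.

At time $n$, the past $(X_k)_{k\le n}$ and the future $(X_l)_{l>n}$ are linked only through the Poisson variables $\alpha_k=\xi_k+\sum_{l>n}\xi_{kl}$ and $\beta_l=\xi_l'+\sum_{k\le n}\xi_{kl}$. Put $e_\alpha(y)=\prod_k(1+y_k)^{\alpha_k}e^{-y_k\E\alpha_k}$ and define $e_\beta(z)$ likewise. These exponential vectors identify $L^2(\alpha)$ and $L^2(\beta)$ with the Fock spaces over $\ell^2$ with weights $\E\alpha_k\ge\lambda$ and $\E\beta_l\ge\lambda$. Moreover $\E e_\alpha(y)e_\beta(z)=\exp(\sum y_kz_l\E\xi_{kl})$. So conditional expectation acts on the $d$-th layer as $T^{\otimes d}$, where $T$ is the operator of the form $\sum y_kz_l\E\xi_{kl}$. By Hilbert's inequality $\|T\|\le\pi\varepsilon$, and the maximal correlation is at most $\pi\varepsilon$.

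Concatenating independent blocks of lengths $N_i$ with $\sum(\ln N_i)^{-1/2}<\infty$ preserves this bound. The resulting series converges in probability and diverges almost surely.
\end{example}

\section{Convergence of series of functions of Gaussian variables}

We keep the notation of section 3.

\begin{Proposition}\label{prob}
If $\rho(g)<1$ and $S_n$ converges in probability, then it converges almost surely. The same is true if $\rho_m(g)<1$ for some $m$, provided that $X_k\to0$ almost surely.
\end{Proposition}

\begin{proof}
Apply \eqref{Ete} to $\{g_k,\ k>j\}$. For each $t>0$,
\[
P\Bigl(\sup_{n>j}\|S_n-S_j\|>2Ct\Bigr)\le2C\sup_{n>j}P(\|S_n-S_j\|>t)\longrightarrow0\qquad(j\to\infty).
\]
In the second case, the argument that gave \eqref{Ete}, applied to \eqref{gap}, yields the same bound at the level $2Cmt$, with the additional term $2C\,P(\sup_{k>j}\|X_k\|>t)$. This term also tends to zero.
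\end{proof}

For real summands and $b>0$, put $X_k^b=X_k\I_{\{|X_k|\le b\}}$ and $S_n^b=X_1^b+\dots+X_n^b$.

\begin{Theorem}\label{three}
Let $\rho(g)<1$, $\B=\R$ and $b>0$. The series $\sum X_k$ converges almost surely if and only if
\[
\textup{(a)}\ \sum_kP(|X_k|>b)<\infty,\qquad\textup{(b)}\ \sum_k\E X_k^b\ \text{converges},\qquad\textup{(c)}\ \sup_n\operatorname{Var}S_n^b<\infty .
\]
\end{Theorem}

\begin{proof}
\emph{Step 1: if \textup{(c)} holds, then $x_n=S_n^b-\E S_n^b$ converges almost surely.} On the space $\mathcal K$ of centered variables in $L^2$, the projections $\Gamma(p_n)$ and $\Gamma(q_n)$ satisfy \eqref{angle}, because $\|(p_nq_n)^{\otimes d}\|\le\rho(g)$ for $d\ge1$. Apply Lemma \ref{alt} to them with $L=0$. It gives $A_nx_n=x_n$ and $A_n(x_N-x_n)=0$, so $x_n=A_nx_N$ and
\begin{equation}\label{var}
|(x_n)_{n\le N}|_r\le\frac2{1-\theta}\|x_N\|_2 .
\end{equation}
By (c), the nondecreasing sequence $v_n$ in \eqref{control} is bounded. So $x_n$ converges in $L^2$, and almost surely by Proposition \ref{prob}.

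\emph{Step 2: if $M=\sup_{i<j}|S_j^b-S_i^b|$ is finite almost surely, then $\E M^2<\infty$.} We use Hoffmann-J\o rgensen's iteration. Let $t\ge b$, and suppose that $|S_k^b-S_i^b|>3t$ for some $i<k$. The first $j>i$ with $|S_j^b-S_i^b|>t$ satisfies $|S_j^b-S_i^b|\le2t$, hence $j<k$ and $|S_k^b-S_j^b|>t$. By Lemma \ref{rare}(1), $P(M>3t)\le K\,P(M>t)^\kappa$. Choose $t_0\ge b$ with $P(M>t_0)\le u_0$. Then $P(M>3^lt_0)\le18^{-l}$ for all $l\ge0$, and so $\E M^2<\infty$.

\emph{Step 3.} If (a), (b) and (c) hold, the series converges by Step 1 and the Borel--Cantelli lemma. Conversely, suppose that it converges almost surely. Then $P(\sup_{k>j}|X_k|>b)\le u_0$ for large $j$, and Lemma \ref{rare}(2) gives (a). Hence $S_n^b$ converges almost surely. Step 2 gives (c), and (b) follows by dominated convergence.
\end{proof}

For independent summands this is Kolmogorov's theorem. In general the criterion is explicit. If $\E g_k^2=1$ and $c_{k,d}$ are the coefficients of $X_k^b$ on the normalized Hermite polynomials in $g_k$, then
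\[
\operatorname{Var}S_n^b=\sum_{d\ge1}\ \sum_{k,l\le n}c_{k,d}\,c_{l,d}\,(\E g_kg_l)^d .
\]

\begin{Theorem}\label{ito}
Let $\rho(g)<1$ and let $\B$ be any separable Banach space. For the series $\sum f_k(g_k)$, convergence in law, convergence in probability and almost sure convergence are equivalent.
\end{Theorem}

\begin{proof}
Assume that $S_n$ converges in law. The laws of the $S_n$ are then tight, and \eqref{Ete} shows that $\sup_n\|S_n\|<\infty$ almost surely.

Suppose first that $\B=\R$. Choose $b$ with $P(\sup_k|X_k|>b)\le u_0$. By Lemma \ref{rare}(2), condition (a) holds, so $S_n^b$ is almost surely bounded. By Steps 2 and 1 above, $c_n=\E S_n^b$ is bounded and $S_n-c_n$ converges almost surely to some $Y$. For every limit point $c$ of $(c_n)$, the law of $Y+c$ is the limit law of $S_n$. So there is only one limit point, and $S_n$ converges almost surely.

In the general case, tightness provides finite-dimensional subspaces $F_j\subset\B$ with $\sup_nP(\operatorname{dist}(S_n,F_j)>2^{-j})\le2^{-j}$. By \eqref{Ete} in the quotient space $\B/F_j$,
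\[
P\Bigl(\sup_n\operatorname{dist}(S_n,F_j)>2C2^{-j}\Bigr)\le2C2^{-j}.
\]
By the Borel--Cantelli lemma, the bounded sequence $(S_n)$ is almost surely relatively compact. By the real case, $x^*(S_n)$ converges almost surely for every $x^*$ in a countable separating subset of the dual of $\B$. Hence $S_n$ converges almost surely.
\end{proof}

For ergodic stationary sequences the hypothesis cannot be weakened, even for real linear series.

\begin{Theorem}\label{char}
Let $g$ be an ergodic stationary Gaussian sequence of $\mathcal N(0,1)$ variables. The following are equivalent.
\begin{enumerate}
\item The spectral measure of $g$ has a density in $A_2$.
\item For every separable Banach space $\B$ and all Borel maps $f_k:\R\to\B$, if $\sum f_k(g_k)$ converges in law then it converges almost surely.
\item Every real series $\sum a_kg_k$ which converges in $L^\varphi$ satisfies \eqref{incr} for some $\alpha>0$ and some summable positive sequence $(u_k)$.
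\item Every real series $\sum a_kg_k$ which converges in $L^\varphi$ converges almost surely.
\end{enumerate}
If they fail, there is a series $\sum a_kg_k$ which converges in $L^\varphi$ and whose partial sums are almost surely unbounded.
\end{Theorem}

\begin{proof}
On $H$ we have $\|\cdot\|_\varphi=\sqrt{8/3}\,\|\cdot\|_2$. By Theorem \ref{HS}, (1) means that $\rho(g)<1$. So (1) implies (2) by Theorem \ref{ito}. It also implies (3): the proof of \eqref{var} applies to $x_n=\sum_{k\le n}a_kg_k$, and \eqref{control} then gives \eqref{incr} with $\alpha=1/r$ and $u_k=(8/3)^{r/2}(v_k-v_{k-1})+2^{-k}$. Clearly (2) implies (4), and (3) implies (4) by \cite[Theorem 2.3]{BM}. It remains to construct the unbounded series when $\rho(g)=1$.

Fix $m\ge2$. There are $n<l$ and unit vectors $\xi$ and $\eta$, in the spans of $g_1,\dots,g_n$ and of $g_{n+1},\dots,g_l$, such that $\|\xi-\eta\|_2\le1/m$. Write $\xi-\eta$ as a linear combination of $g_1,\dots,g_l$ having $\xi$ as its $n$-th partial sum, and divide by the largest norm of a partial sum. We obtain a sum $\sum_{k\le l}c_kg_k$ of $L^2$ norm at most $1/m$, whose partial sums have norms at most $1$, with equality for some partial sum $\sum_{k\le j}c_kg_k$.

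Put $\zeta_i=\sum_{k\le j}c_kg_{i+k}$. Since $g$ is ergodic, its spectral measure has no atoms, and the same is true for $(\zeta_i)$. By Wiener's lemma, $|\E\zeta_0\zeta_i|>1/2$ only for $i$ in a set of density zero. We can therefore choose $i_1<\dots<i_m$, with $i_1$ as large as we wish and gaps greater than $l$, so that the $\zeta_{i_\nu}$ have pairwise correlations at most $1/2$. Their mutual distances in $L^2$ are at least $1$. Sudakov's minoration \cite[Chapter 3]{LT} gives $\E\max_\nu\zeta_{i_\nu}\ge c\sqrt{\ln m}$, with an absolute constant $c>0$. Consider
\[
\Pi_m=\sum_{\nu=1}^m\sum_{k\le l}c_kg_{i_\nu+k}.
\]
All its partial sums have $L^2$ norms at most $2$. The partial sum ending at the index $i_\nu+j$ differs from $\zeta_{i_\nu}$ by at most $\sum_{\mu=1}^m|\sum_{k\le l}c_kg_{i_\mu+k}|$, whose expectation is at most $1$. So the expected maximum of the partial sums of $\Pi_m$ is at least $c\sqrt{\ln m}-1$.

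Take $m_s=2^{8^s}$, and place the $\Pi_{m_s}$ on successive disjoint intervals of indices. Then $\sum_s2^{-s}\Pi_{m_s}$ is a series $\sum a_kg_k$ which converges in $L^2$, hence in $L^\varphi$, and $\E\sup_n|S_n|=\infty$. A Gaussian sequence which is bounded with positive probability has an integrable supremum \cite[Chapter 3]{LT}. Hence $\sup_n|S_n|=\infty$ almost surely.
\end{proof}

\begin{remarks}
(1) Ergodicity is needed for the implication from (4) to (1), as the sequence $g_k=g_1$ shows.

(2) Summability of the covariances, which is the hypothesis in \cite[Section 4]{BM}, is neither necessary nor sufficient for these properties. It fails for fractional Gaussian noise with $\gamma>1/2$. It holds for the spectral density $1-\cos x$, which is not in $A_2$.

(3) The implications from (1) to (3) and (4) could also be assembled from \cite{GG,Jam} and \cite{BM}. That route needs the increments to be strongly integrable relative to their variance, so it gives neither (2) nor Theorem \ref{main}.
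\end{remarks}

We close with the analogue of Skorokhod's theorem on triangular arrays of independent variables.

\begin{Theorem}\label{sko}
Let $g$ be stationary with $\rho(g)<1$, let $f_n:\R\to\R$ be Borel maps, and put $Z_n(s)=\sum_{k\le ns}f_n(g_k)$ for $0\le s\le1$. If the finite-dimensional distributions of $Z_n$ converge to those of a c\`adl\`ag process $Z$, then $Z_n$ converges in law to $Z$ in $D[0,1]$ with the $J_1$ topology.
\end{Theorem}

\begin{proof}
Write $T_j=\sum_{k\le j}f_n(g_k)$ and $M_j=\max_{0\le i<i'\le j}|T_{i'}-T_i|$. Fix $\varepsilon>0$ and put $a=\varepsilon/28$. Since $Z$ is right continuous and $Z(0)=0$, there is $0<\delta_0<1$ such that, for large $n$ and $N=\lfloor n\delta_0\rfloor$, we have $P(|T_N|>a/C)\le u_0/C$. By \eqref{LO} and Fubini's theorem there are numbers $c_0=0,c_1,\dots,c_N$ with
\[
P\Bigl(\max_{j\le N}|T_j-c_j|>a\Bigr)\le u_0<1/2 .
\]
Two events of probability greater than $1/2$ intersect. This gives $|c_N|\le2a$ and, by stationarity, $|c_{i+j}-c_i-c_j|\le3a$ for $i+j\le N$. Let $c=\max_j|c_j|$. If $2j\le N$, then $|c_j|\le(c+3a)/2$. If $2j>N$, then $|c_j|\le5a+|c_{N-j}|\le5a+(c+3a)/2$. Hence $c\le13a$, and $P(M_N>\varepsilon)\le u_0$. Lemma \ref{rare}(2), applied to $\lfloor N/j\rfloor$ disjoint blocks of length $j$, now gives
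\begin{equation}\label{short}
P(M_j>\varepsilon)\le2j/N\qquad(1\le j\le N).
\end{equation}

Let $0<\delta<\delta_0/3$. Let $w_n(\delta)$ be the supremum of
\[
\min\bigl(|Z_n(s)-Z_n(s_1)|,\ |Z_n(s_2)-Z_n(s)|\bigr)
\]
over $s_1\le s\le s_2$ in $[0,1]$ with $s_2-s_1\le\delta$. Each such triple lies in one of at most $2/\delta$ intervals $[i\delta,(i+2)\delta]$, and for large $n$ each of these carries at most $3n\delta$ summands. By Lemma \ref{rare}(1) and \eqref{short},
\[
\limsup_nP(w_n(\delta)>\varepsilon)\le\frac{2K}\delta\Bigl(\frac{6\delta}{\delta_0}\Bigr)^\kappa\longrightarrow0\qquad(\delta\to0).
\]
Inequality \eqref{short} also gives $P(|Z(1)-Z(1-\delta)|>\varepsilon)\le6\delta/\delta_0$. Together with the finite-dimensional convergence, these two estimates are the hypotheses of \cite[Theorem 13.3]{Bil}, which yields the conclusion.
\end{proof}

\begin{remark}
In the Breuer--Major regime with finite variance, functional convergence is known without any assumption on $\rho(g)$, see \cite{MZ,BH}. For long memory moving averages and regularly varying tails of index in $(1,2)$, it is proved in \cite{SH}. Theorem \ref{sko} requires $\rho(g)<1$, but it assumes nothing on the moments, on the normalization or on the form of the limit.
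\end{remark}

\end{document}
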